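# Minimax Sparse Projection-posteriors for Grouped Regression under the Compatibility Condition

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how fast a posterior can recover a group-sparse regression vector when the design satisfies only the group compatibility condition at the true support. For $K$ groups of size $d$, of which $s_0$ are active, Pal and Ghosal (2024) obtained the squared Euclidean contraction rate $s_0^2(d+\log K)/n$ for sparse projection-posteriors. We keep their conjugate posterior, change the projection map, and obtain the rate $\{s_0d+s_0^2\log(eK/s_0)\}/n$ under weaker assumptions. We prove that this rate is minimax when $s_0\le K^{1-\delta}$, and that the same posterior is minimax for prediction and in the group norm. The group LASSO map with its usual tuning cannot improve on the earlier rate. Our minimax map searches over subsets, so we also give a polynomial-time map for known error variance. Its rate is $(s_0d+s_0^2\sqrt d)/n$ up to logarithmic factors, and it attains the minimax rate when the groups are large.

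## 1. Introduction

Predictors in a high-dimensional regression often come in groups, such as the basis functions of an additive component or the indicators of a factor. The groups may be large, and typically only a few of them affect the response. Predicting the response and recovering the coefficients are then different tasks, since correlation between groups can hide a large error in the coefficients.

The standard estimator is the group LASSO of Yuan and Lin (2006). Its prediction and group-norm errors are controlled by the compatibility condition (Bühlmann and van de Geer, 2011, Chapter 8), which is weaker than the restricted eigenvalue conditions (van de Geer and Bühlmann, 2009). Huang and Zhang (2010) and Lounici et al. (2011) obtained sharp Euclidean bounds, but under eigenvalue conditions on sets larger than the true support. Under compatibility alone, the available Euclidean bound is the one implied by the group-norm bound.

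On the Bayesian side, Ning, Jeong and Ghosal (2020) and Gao, van der Vaart and Zhou (2020) studied priors on the set of active groups. The latter obtained the minimax prediction rate. Pal and Ghosal (2024) instead draw from a conjugate Gaussian posterior and pass each draw through a group LASSO, group SCAD or adaptive group LASSO map. Their Theorem 1 gives contraction rates for these *sparse projection-posteriors* under the compatibility condition.

We improve the Euclidean rate in that theorem by a polynomial factor and show that the new rate is optimal. The table lists squared Euclidean rates, in units of $\sigma_0^2/n$, for groups of common size $d$ and a compatibility constant bounded away from zero.

| Procedure | Rate | Result |
|---|---|---|
| Penalized maps of Pal and Ghosal | $s_0^2d+s_0^2\log K$ | sharp for the group LASSO map (Theorem 4) |
| Comparison map | $s_0d+s_0^2\log(eK/s_0)$ | Theorem 1 |
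| Reweighted ridge map (polynomial time, known variance) | $s_0d+s_0^2\sqrt d\,\operatorname{polylog}(Kn)$ | Theorem 2 |
| Any procedure, $s_0\le K^{1-\delta}$ | at least $s_0d+s_0^2\log(eK/s_0)$ | Theorem 3 |

For example, let $K=n$, $s_0=n^{1/5}$ and $d=n^{3/5}$. The group LASSO projection-posterior can then be inconsistent, while both new posteriors have squared error of order $n^{-1/5}$.

The closest earlier work in terms of rates is Collier and Dalalyan (2019). They estimate the sum of $K$ independently observed Gaussian mean vectors, $s$ of which are nonzero. They obtain $sd+s^2\log K$ by a subset search, and $sd+s^2\sqrt d$ up to logarithms by thresholding bias-corrected squared norms. We borrow that bias correction. Our upper bounds concern the whole coefficient vector and hold for every compatible design, where the groups are not observed separately. Our lower bound hides a sum of this kind in a regression coefficient. The scalar bound $s^2\log(1+K/s^2)$ of Collier, Comminges and Tsybakov (2017) weakens beyond $s=\sqrt K$, and we avoid this loss by matching moments as in Lepski, Nemirovski and Spokoiny (1999).

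Section 2 defines the two maps, Section 3 states the assumptions and results, and Section 4 discusses what remains open. All proofs are in the Supplementary Materials.

## 2. Methodology

### 2.1 Model and Notation

Let $Y=X\beta^0+\varepsilon$, where $X\in\mathbb R^{n\times p}$ is deterministic, $\varepsilon\sim\mathcal N(0,\sigma_0^2I_n)$ and $\sigma_0>0$ is fixed. The columns form $K$ disjoint groups of sizes $p_1,\dots,p_K$, the smallest being $p_{\min}$. Limits are taken as $n\to\infty$ and $K\to\infty$.

Write $A=X/\sqrt n$, with group blocks $A_k$, and $f=A\beta^0$. For a set $S$ of groups, put $p_S=\sum_{k\in S}p_k$, and let $v_S$ be the vector $v$ with the groups outside $S$ set to zero. The set of active groups is $S_0$, with $s_0=|S_0|\ge1$ and $p_0=p_{S_0}$. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$. The group norm is
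$$\|v\|_G=\sum_{k=1}^K\sqrt{p_k}\,\|v_k\|\ \ge\ \max\{\|v\|_1,\ \sqrt{p_{\min}}\,\|v\|\}.$$

Fix $L\ge1$. For nonempty $S$, let $\Delta(S)$ be the smallest number such that
$$\|v_S\|_G^2\le\Delta(S)\|Av\|^2\quad\text{whenever }\|v_{S^c}\|_G\le L\|v_S\|_G,$$
and put $\Delta(S)=\infty$ if there is none. Thus $\Delta(S)=p_S/\phi^2(S)$, where $\phi(S)$ is the group compatibility constant. We write $\Delta_0=\Delta(S_0)$.

### 2.2 Prior Specification and the Unrestricted Posterior

We use the unrestricted posterior of Pal and Ghosal without change. It arises from the prior $\beta\mid\sigma\sim\mathcal N(0,\sigma^2a_n^{-1}I_p)$, with the variance posterior recentred at a consistent estimator $\tilde\sigma^2$ of $\sigma_0^2$:
$$\sigma^{*2}\mid Y\sim{\rm InvGamma}(n/2,\ n\tilde\sigma^2/2),$$
$$\beta\mid(Y,\sigma^*)\sim\mathcal N\big((X^\top X+a_nI)^{-1}X^\top Y,\ \sigma^{*2}(X^\top X+a_nI)^{-1}\big).$$
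When the variance is known, we set $\sigma^*=\tilde\sigma=\sigma_0$. A projection-posterior is the conditional law, given $Y$, of the image $\beta^*$ of $\beta$ under a sparsity-inducing map. Both of our maps use the draw only through $y=A\beta$.

### 2.3 Sparse Projection Maps

**The comparison map.** List the nonempty sets with $\Delta(S)<\infty$ as $S_{(1)},S_{(2)},\dots$, so that $\Delta_{(l)}=\Delta(S_{(l)})$ is nondecreasing. The list depends only on $X$. Put $x_l=2\log(Kl)$ and define norms, nonincreasing in $l$, by
$$\|v\|_{(l)}^2=\max\left\{\frac{\|v\|^2}{\Delta_{(l)}(1+x_l/p_{\min})},\ \frac{\|Av\|^2}{\Delta_{(l)}+x_l}\right\}.$$
Let $b_{jl}$ minimize $\|y-Au\|$ over vectors $u$ supported on $S_{(j)}\cup S_{(l)}$. The minimizer is unique by Lemma 1 below. Set
$$\hat\jmath=\min\Big\{j:\ \|b_{jl}-b_{jj}\|_{(l)}\le30\tilde\sigma/\sqrt n\ \text{ for all }l\ge j\Big\},\qquad\beta^*=b_{\hat\jmath\hat\jmath}.$$
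A model is thus accepted when enlarging it changes neither its fitted values nor its coefficients by much. The rule follows the pairwise comparison principle of Goldenshluger and Lepski (2011).

**The reweighted ridge map.** This map is randomized and requires $\sigma_0$ to be known. For weights $\gamma\in[0,\infty)^K$, define
$$R_\gamma=\Big(I+\sum_k\gamma_kA_kA_k^\top\Big)^{-1},\qquad(B_\gamma z)_k=\gamma_kA_k^\top R_\gamma z.$$
Then $B_\gamma z$ attains the minimum in
$$z^\top R_\gamma z=\min_u\Big\{\|z-Au\|^2+\sum_k\|u_k\|^2/\gamma_k\Big\},\tag{2.1}$$
where $u_k=0$ is imposed, and its term omitted, if $\gamma_k=0$. The tuning constants are
$$T=\lceil1000\log n\rceil,\qquad J=\lceil2\log_2n\rceil,\qquad\theta=0.999,\qquad\ell=2\log(2Kn),$$
$$\tau_0^2=\frac{2\sigma_0^2}{n},\qquad\tau^2=2T(J+1)\tau_0^2,\qquad w^2=25\tau^2\Big(\sqrt{\frac{\ell}{p_{\min}}}+\frac{\ell}{p_{\min}}\Big),\qquad\lambda_*=5Jw.$$

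We first split $y$ into noisier copies by Gaussian cloning (Nemirovski, 2000). Put $\alpha_0=1/2$ and $\alpha_i=1/\{2T(J+1)\}$ for $1\le i\le T(J+1)$. Draw independent vectors $\xi_i\sim\mathcal N(0,\tau_0^2\alpha_i^{-1}I)$ and set
$$y_i=y+\xi_i-\sum_l\alpha_l\xi_l.$$
For a positive semidefinite matrix $Q$ and $i\ge1$, the statistic
$$\hat g_i(Q)=(y_i^\top Qy_i-\tau^2\operatorname{tr}Q)_+^{1/2}\quad\text{estimates}\quad g(Q)=(f^\top Qf)^{1/2}.$$

> **Algorithm 1.** Start from $\gamma=0$ and $\lambda=\theta^{-T}\lambda_*$. Run $T$ rounds. Each round uses $J+1$ new copies other than $y_0$, relabelled $y_1,\dots,y_{J+1}$.
>
> 1. *Forward pass.* As long as some pair $(j,k)$ with $j\le J$ satisfies
> $$\hat g_j(R_\gamma-R_{\gamma+e_k})>\{\lambda+(2j-1)w\}\sqrt{p_k},$$
> take the lexicographically first such pair and add one to $\gamma_k$. Here $e_k$ is the $k$th unit vector. Call this a *step of level $j$*.
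> 2. *Reweighting.* Compute $\hat h_k=\hat g_{J+1}(R_\gamma A_kA_k^\top R_\gamma)/\sqrt{p_k}$ for all $k$. Then multiply each $\gamma_k$ by $(1+\hat h_k/\lambda)/2$.
> 3. *Rescaling.* Replace $(\lambda,\gamma)$ by $(\theta\lambda,\gamma/\theta)$.
>
> Return $\beta^*=B_\gamma y_0$.

The algorithm approximates the weights that the group LASSO would choose from the noiseless mean $f$. For large groups it does so at a penalty well below the usual noise level.

Writing such penalties as reweighted ridge penalties is standard (Daubechies et al., 2010; Bach et al., 2012). The levels control the bias caused by reusing a copy, since a higher level acts only when all lower levels have stopped. Our analysis of them builds on the transcript-counting arguments for holdout reuse of Dwork et al. (2015) and Rogers et al. (2019).

## 3. Main Results

### 3.1 Main Assumptions

**Assumption 1 (Normalized design).** Every column of $A$ has norm at most one.

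**Assumption 2 (Bounded mean square).** $\|f\|^2\le M$ for a constant $M$.

These follow, after rescaling, from the bounded design and bounded mean conditions of Pal and Ghosal.

**Assumption 3 (Small prior precision).** The smallest nonzero singular value $\varsigma_n$ of $X$ satisfies $\sqrt n\,a_n/\varsigma_n^2\to0$.

This can always be arranged by the choice of $a_n$. Pal and Ghosal use their non-collinearity condition in the stronger form $na_n/\varsigma_n^2\to0$.

**Assumption 4 (Compatibility).** $\Delta_0<\infty$.

Their proof uses this condition with $L=3$. They also bound the smallest eigenvalue of the active Gram matrix from below, which we do not need. We impose no beta-min condition, and no compatibility condition at any set other than $S_0$.

### 3.2 Recovery and Prediction Rate

We say that a projection-posterior *contracts with index* $\omega$ if, for an absolute constant $C$, the posterior probability of the following three inequalities tends to one in probability:
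$$\|\beta^*-\beta^0\|_G^2\le C\frac{\sigma_0^2}{n}\,\Delta_0^2(1+\omega),\tag{3.1}$$
$$\|\beta^*-\beta^0\|^2\le C\frac{\sigma_0^2}{n}\Big(\Delta_0+\omega\frac{\Delta_0^2}{p_{\min}}\Big),\tag{3.2}$$
$$n^{-1}\|X(\beta^*-\beta^0)\|^2\le C\frac{\sigma_0^2}{n}\,\Delta_0(1+\omega).\tag{3.3}$$
If $\phi(S_0)$ is bounded below, then $\Delta_0\asymp p_0$. The best rates in Theorem 1 of Pal and Ghosal are then those with $\omega=1+(\log p)/p_{\min}$. Our first result removes the leading one from this index.

**Theorem 1 (Comparison projection-posterior).** *Under Assumptions 1–4, with any $L\ge1$, the comparison projection-posterior contracts with index*
$$\omega=\frac{\log(eK/s_0)}{p_{\min}}.$$
*With posterior probability tending to one, $\beta^*$ has at most $\Delta_0$ nonzero coordinates.*

The map uses neither $s_0$ nor $\phi(S_0)$. For equal group sizes and $\phi(S_0)$ bounded below, (3.2) is of order
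$$\frac{\sigma_0^2}{n}\{s_0d+s_0^2\log(eK/s_0)\}.$$
When $d\ge s_0\log(eK/s_0)$, this is the rate of least squares on the true support, and it is smaller than the earlier rate by a factor $s_0$. The prediction rate (3.3) is already known for other posteriors (Gao, van der Vaart and Zhou, 2020). The new rate is (3.2).

The gain comes from a trace bound. Compatibility allows the inverse Gram matrix of a union of two candidate supports to have an eigenvalue of order $s_0$. However, it forces the trace of that inverse to be of order $s_0d$, so only a few directions can be ill-conditioned.

**Theorem 2 (Reweighted ridge projection-posterior).** *Let $\sigma_0$ be known, let $\max_k\|A_k\|_{\rm op}\le1$, and let Assumptions 2–4 hold with $L=3$. The projection-posterior given by Algorithm 1 contracts with index*
$$\omega=(\log n)^4\left\{\sqrt{\frac{\log(Kn)}{p_{\min}}}+\frac{\log(Kn)}{p_{\min}}\right\}.$$
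*With posterior probability tending to one, $\beta^*$ has $O(\Delta_0\log n)$ nonzero coordinates and the algorithm makes $O(n\log n)$ steps. Each step takes a number of arithmetic operations polynomial in $n$ and $p$.*

For equal group sizes and $\phi(S_0)$ bounded below, this map has the rate $\sigma_0^2s_0d/n$, with no logarithmic loss, once $d\ge s_0^2(\log n)^8\log(Kn)$.

### 3.3 Optimality of the Rates

In this subsection all groups have size $d$. Call a pair $(X,\beta^0)$ *regular* if
$$\max_{i,j}|x_{ij}|\le3,\qquad\max_k\|A_k\|_{\rm op}\le1,\qquad\phi^2(S_0)\ge\tfrac1{10},\qquad\lambda_{\min}(A_{S_0}^\top A_{S_0})\ge\tfrac12,$$
where $A_{S_0}$ consists of the active columns. Regularity includes the entrywise bound and the eigenvalue condition of Pal and Ghosal.

**Theorem 3 (Minimax lower bound).** *Fix $L\ge1$ and $\delta\in(0,1)$. There are positive constants $c,C,K_0$, depending only on $L$ and $\delta$, with the following property. Suppose that*
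$$K\ge K_0,\qquad2\le s\le K^{1-\delta},\qquad n\ge C\{sd\log(Kn)+s^2\log K\}.$$
*Then there are a design $X$ and a set $\mathcal B$ of vectors such that every $\beta^0\in\mathcal B$ has $s$ active groups, forms a regular pair with $X$, and satisfies $\|X\beta^0\|_\infty\le\sigma_0$. Moreover, every data-dependent distribution $\Pi(\cdot\mid Y)$ for $\beta^*$ obeys*
$$\sup_{\beta^0\in\mathcal B}\mathbb E_{\beta^0}\,\Pi\Big(\|\beta^*-\beta^0\|^2\ge c\frac{\sigma_0^2}{n}(sd+s^2\log K)\ \Big|\ Y\Big)\ge\frac14.$$
*The same holds for $\|\beta^*-\beta^0\|_G^2$ with $s^2d(d+\log K)$ in place of $sd+s^2\log K$, and for $n^{-1}\|X(\beta^*-\beta^0)\|^2$ with $s(d+\log K)$.*

All three rates in Theorem 1 are therefore minimax in this range. The case $d=1$ shows that the rate $s_0^2(\log p)/n$ cannot be improved for ungrouped regression under these conditions. The polynomial gain is thus due to the grouping.

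The last result shows that the gain requires a change of map, and cannot come from a finer analysis of the usual group LASSO map.

**Theorem 4 (Group LASSO projection-posterior).** *Let $\beta^*$ minimize $\|y-Au\|^2+\lambda_n\|u\|_G$. Let $2\le s<K$ and $n\ge(s+1)d$. There are $c,C>0$, depending only on $L$, such that the following holds whenever*
$$\lambda_n^2\ge C\frac{\sigma_0^2}{n}\Big(1+\frac{\log K}{d}\Big)\quad\text{and}\quad s^2d\lambda_n^2=O(1).$$
*There are regular pairs $(X,\beta^0)$, with $s$ active groups and $\|X\beta^0\|_\infty=O(1)$, for which, under Assumption 3,*
$$\Pi\big(\|\beta^*-\beta^0\|^2\ge cs^2d\lambda_n^2\mid Y\big)\to1\quad\text{in probability}.$$

## 4. Discussion

Under the compatibility condition, the optimal squared Euclidean error is the sum of two terms. The term $s_0d/n$ is the cost of estimating the active coefficients. The term $s_0^2\log(eK/s_0)/n$ is the cost of not knowing the support, and it does not grow with the group size. The group LASSO map pays $s_0^2d/n$ because it discards groups of norm of order $\sqrt{d/n}$, whose effects can accumulate in a single coefficient.

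Several questions remain. We do not know whether a polynomial-time map can avoid the term $s_0^2\sqrt d/n$. Theorem 2 assumes a known variance, and its constants were chosen for the proof and are too large for practical use. The lower bound does not cover unequal group sizes, vanishing compatibility constants or $s_0=K^{1-o(1)}$. We have also not studied the coverage of credible sets for the new maps.

## Supplementary Materials

### Proof of the Theorems

Probabilities refer to the joint law of the data, the posterior draw and any auxiliary randomization. By Markov's inequality, an event whose joint probability tends to one has posterior probability tending to one in probability.

For a fixed matrix $W$ and a standard Gaussian vector $Z$, Gaussian concentration gives
$$\mathbb P\big(\|WZ\|>\|W\|_F+\sqrt{2x}\,\|W\|_{\rm op}\big)\le e^{-x}.\tag{S.1}$$

**Lemma 1.** *Let Assumption 1 hold.*

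*(a) $\Delta(S)\ge p_S$ for every nonempty $S$.*

*(b) If $\Delta(S)$ and $\Delta(S')$ are finite and $v$ is supported on $S\cup S'$, then $\|v\|_G^2\le4\max\{\Delta(S),\Delta(S')\}\|Av\|^2$.*

*(c) If a matrix $W$ satisfies $\|Wz\|_G\le t\|z\|$ for all $z$, then $\|W\|_F\le t$ and $\|W\|_{\rm op}\le t/\sqrt{p_{\min}}$.*

#### Proof of Theorem 1

Let $H=X(X^\top X+a_nI)^{-1}X^\top$ and $\eta=y-f$. We can write
$$\sqrt n\,\eta=H\varepsilon+\sigma^*H^{1/2}Z-(I-H)X\beta^0$$
with $Z$ standard Gaussian. The last vector has norm at most $a_n\varsigma_n^{-2}\sqrt{Mn}$, which is at most $\sigma_0$ for large $n$.

The event $\mathcal E=\{\sigma^*\le2\sigma_0,\ |\tilde\sigma/\sigma_0-1|\le1/30\}$ has probability tending to one. Since $0\preceq H\preceq I$, two applications of (S.1) show, for every fixed $W$, that
$$\|W\eta\|\le\frac{4\sigma_0}{\sqrt n}\big(\|W\|_F+\sqrt{2x}\,\|W\|_{\rm op}\big)\tag{S.2}$$
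on $\mathcal E$, outside an event of probability $2e^{-x}$.

Let $S_0=S_{(j_0)}$. Fix $l$ and put $l'=\max(l,j_0)$. By Lemma 1(b), $A$ is injective on vectors supported on $S_0\cup S_{(l)}$. Let $W_l$ be the least squares operator for this support, so that $b_{j_0l}-\beta^0=W_l\eta$.

The matrix $AW_l$ is an orthogonal projection, of rank at most $2\Delta_{(l')}$ by Lemma 1(a). Lemma 1(b) gives $\|W_lz\|_G\le2\Delta_{(l')}^{1/2}\|z\|$. Hence, by Lemma 1(c),
$$\|W_l\|_F^2\le4\Delta_{(l')},\qquad\|W_l\|_{\rm op}^2\le4\Delta_{(l')}/p_{\min}.$$
Apply (S.2) to $W_l$ and $AW_l$ with $x=x_l\le x_{l'}$, and note that $8\sqrt3<14$. On $\mathcal E$, outside an event of probability $\sum_l4e^{-x_l}\le7/K^2$, we obtain
$$\|b_{j_0l}-\beta^0\|_{(\max(l,j_0))}\le14\sigma_0/\sqrt n\quad\text{for all }l.\tag{S.3}$$

Work on this event. For $l\ge j_0$, monotonicity of the norms gives
$$\|b_{j_0l}-b_{j_0j_0}\|_{(l)}\le28\sigma_0/\sqrt n\le30\tilde\sigma/\sqrt n.$$
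Thus $\hat\jmath\le j_0$. The definition of $\hat\jmath$, the identity $b_{\hat\jmath j_0}=b_{j_0\hat\jmath}$ and (S.3) now yield
$$\|\beta^*-\beta^0\|_{(j_0)}\le\|b_{\hat\jmath\hat\jmath}-b_{\hat\jmath j_0}\|_{(j_0)}+\|b_{j_0\hat\jmath}-\beta^0\|_{(j_0)}\le45\sigma_0/\sqrt n.\tag{S.4}$$

It remains to bound $x_{j_0}$. Put $s'=\min(K,\lfloor\Delta_0/p_{\min}\rfloor)$. By Lemma 1(a), each of the first $j_0$ sets has at most $s'$ elements, and in particular $s'\ge s_0$. Both $j_0$ and $K$ are at most $\sum_{i\le s'}\binom Ki\le(eK/s')^{s'}$. Therefore
$$x_{j_0}\le4s'\log(eK/s')\le4\omega\Delta_0,$$
and (S.4) gives (3.2) and (3.3).

Finally, $\Delta_{(\hat\jmath)}\le\Delta_0$. So (3.1) follows from (3.3) and Lemma 1(b), and the bound on the support follows from Lemma 1(a). ∎

#### Proof of Theorem 2

*Step 1: independent copies.* The marginal law of $y$ is $\mathcal N(Hf,\tau_0^2(H^2+H)/2)$. Let $P$ be the projection onto the column space of $X$. On that space the eigenvalues of $H$ lie in $[1-a_n/\varsigma_n^2,1]$. The Kullback–Leibler divergence of this law from $\mathcal N(f,\tau_0^2P)$ is thus $O(na_n^2/\varsigma_n^4)=o(1)$. By Pinsker's inequality we may assume that $y$ has the latter law.

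Every matrix that Algorithm 1 applies to a copy vanishes on the kernel of $P$. We may therefore take $y\sim\mathcal N(f,\tau_0^2I)$.

The vector $\bar\xi=\sum_l\alpha_l\xi_l$ has law $\mathcal N(0,\tau_0^2I)$ and is independent of the differences $\xi_i-\bar\xi$. Replacing it by $y-f$ does not change the joint law. So the copies are independent, with $y_0\sim\mathcal N(f,2\tau_0^2I)$ and $y_i\sim\mathcal N(f,\tau^2I)$ for $i\ge1$.

*Step 2: a potential.* Write $S=S_0$. Considering separately the vectors inside and outside the cone gives
$$\|u_S\|_G\le\sqrt{\Delta_0}\,\|Au\|+\tfrac13\|u_{S^c}\|_G\quad\text{for all }u.\tag{S.5}$$
For given $(\lambda,\gamma)$, define the noiseless quantities
$$b=B_\gamma f,\qquad v=b-\beta^0,\qquad h_k=\|A_k^\top R_\gamma f\|/\sqrt{p_k},$$
$$D=\sum_kp_k\gamma_k(h_k-\lambda)^2,\qquad\Gamma=\sum_{k\notin S}p_k\gamma_k,$$
and the potential
$$\Phi=f^\top R_\gamma f+\lambda^2\sum_kp_k\gamma_k-2\lambda\|\beta^0\|_G+2\lambda^2\Delta_0.$$

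**Lemma 2.** *For all $\lambda>0$ and all $\gamma$,*
$$\Phi\ge\tfrac12\|Av\|^2+\tfrac43\lambda\|v_{S^c}\|_G+D\ge\tfrac89\lambda^2\Gamma.$$
*If $\max_kh_k\le2\lambda$, then also $\Phi\le35(D+\lambda^2\Delta_0)$.*

**Lemma 3.** *Fix $\lambda\ge\lambda_*$ and a starting value of $\gamma$. For $n>\max(2,M/\sigma_0^2)$, the following holds with probability at least $1-8J/n$. The forward pass makes at most $Mn/\sigma_0^2$ steps, its final potential is at most its initial potential, and it ends with $\max_kh_k\le2\lambda$.*

**Lemma 4.** *Fix $\lambda\ge\lambda_*$ and $\gamma$ with $\max_kh_k\le2\lambda$, and let $J\ge5$. With probability at least $1-1/n$, the potential after reweighting is at most $(1-1/280)\Phi+\lambda^2\Delta_0$.*

Each forward pass and each reweighting uses new copies, so we can apply the lemmas conditionally on the past. Their conclusions hold in all rounds with probability at least $1-T(8J+1)/n\to1$. This proves the bound on the number of steps.

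For the rescaling, insert $u=b$ in (2.1). The new potential is at most
$$\theta\Phi+(1-\theta)\|Av\|^2\le(2-\theta)\Phi.$$
One full round therefore changes $\varrho=\Phi/(\lambda^2\Delta_0)$ to at most
$$(2-\theta)\theta^{-2}\{(1-1/280)\varrho+1\}\le0.9995\,\varrho+1.01.$$
Initially $\lambda\ge n\lambda_*$, and $\lambda_*^2\Delta_0\ge\lambda_*^2p_{\min}\ge\sigma_0^2/n$. Thus the initial value of $\varrho$ is at most $2+M/(n\sigma_0^2)\le3$ for large $n$. By induction, $\varrho\le2100$ at the start of every round, after every forward pass, and at termination.

By Lemma 2, $\Gamma\le C\Delta_0$ at all these times. A weight can become positive only during a forward pass, and it is at least one at the end of that pass. So the inactive groups entering in one round have total size at most $C\Delta_0$. This proves the sparsity claim.

*Step 3: the final error.* At termination $\lambda=\lambda_*$, and $\lambda_*^2\le C\sigma_0^2\omega/n$. Lemma 2 and (S.5) give
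$$\|Av\|^2\le C\lambda_*^2\Delta_0,\qquad p_{\min}\|v\|^2\le\|v\|_G^2\le C\lambda_*^2\Delta_0^2.\tag{S.6}$$
We have $\beta^*-\beta^0=v+B_\gamma\zeta$, where $\zeta=y_0-f$ is independent of $\gamma$.

For any $z$ and $u=B_\gamma z$, direct calculation gives
$$\|Au\|^2+\sum_k\|u_k\|^2/\gamma_k=z^\top(I-R_\gamma)z\le\|z\|^2.$$
By the Cauchy–Schwarz inequality, $\|u_{S^c}\|_G^2\le\Gamma\sum_k\|u_k\|^2/\gamma_k$. Together with (S.5), this yields
$$\|B_\gamma z\|_G^2\le C\Delta_0\,z^\top(I-R_\gamma)z,\qquad\|AB_\gamma z\|^2\le z^\top(I-R_\gamma)z.\tag{S.7}$$
Lemma 1(c) then gives $\|B_\gamma\|_F^2\le C\Delta_0$ and $\|B_\gamma\|_{\rm op}^2\le C\Delta_0/p_{\min}$. Also $\gamma_kA_k^\top R_\gamma A_k\preceq\min(1,\gamma_k)I$, so
$$\operatorname{tr}(I-R_\gamma)=\sum_k\gamma_k\operatorname{tr}(A_k^\top R_\gamma A_k)\le p_0+\Gamma\le C\Delta_0.$$
Apply (S.1) with $x=\ell$, conditionally on $\gamma$. With probability tending to one,
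$$\|B_\gamma\zeta\|^2\le C\tau_0^2\Delta_0(1+\ell/p_{\min}),\qquad\zeta^\top(I-R_\gamma)\zeta\le C\tau_0^2(\Delta_0+\ell).$$
For large $n$ we have $\ell\le\omega p_{\min}\le\omega\Delta_0$. These bounds, (S.6) and (S.7) prove (3.1)–(3.3). ∎

#### Proof of Theorem 3

Constants in this proof may depend on $L$ and $\delta$. Put
$$q=s-1,\qquad m=\lfloor K/s\rfloor,\qquad\rho=\frac1{3(1+L)},\qquad r=\lceil4\rho^{-2}\log m\rceil,\qquad\sigma_n=\frac{\sigma_0}{\sqrt n}.$$
For $K_0$ large, we have $m\ge2$, $\log m\asymp\log K$ and $qm+2\le K$.

*Step 1: two close mixtures.* For independent uniform vectors in $\{\pm r^{-1/2}\}^r$, Hoeffding's inequality bounds the probability that an inner product exceeds $\rho$ in absolute value by $2e^{-r\rho^2/2}\le2/m^2$. By a union bound, this set contains vectors $c_1,\dots,c_m$ with $|c_i^\top c_l|\le\rho$ for $i\ne l$.

Let $\kappa=\lfloor c_0\log m\rfloor$. Since $r=O(\log m)$ and $\binom{r+\kappa}{\kappa}\le\{e(r+\kappa)/\kappa\}^\kappa$, a small enough constant $c_0>0$ ensures $\binom{r+\kappa}{\kappa}<m$. This binomial coefficient is the dimension of the space of polynomials of degree at most $\kappa$ on $\mathbb R^r$. So there is a nonzero $\pi\in\mathbb R^m$ with $\sum_i\pi_i\mathcal P(c_i)=0$ for every such polynomial $\mathcal P$.

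In particular $\sum_i\pi_i=0$. Scale $\pi$ so that its positive and negative parts $\pi^+$ and $\pi^-$ are probability vectors. Let $\epsilon_i=1$ if $\pi_i\ge0$, and $\epsilon_i=-1$ otherwise. Set
$$z_0=\tfrac12(8s^2)^{-1/(\kappa+1)},\qquad\mu^2=(\kappa+1)z_0/e.$$
Since $\kappa+1\asymp\log K$ and $s\le K$, we have $\mu^2\asymp\log K$.

Let $\varphi$ be the standard Gaussian density on $\mathbb R^r$, and let $\psi_\pm=\sum_i\pi_i^\pm\varphi(\cdot-\mu c_i)$. By the Cauchy–Schwarz inequality,
$$\|\psi_+-\psi_-\|_{L^1}^2\le\int\frac{(\psi_+-\psi_-)^2}{\varphi}=\sum_{i,l}\pi_i\pi_le^{\mu^2c_i^\top c_l}\le4\sum_{j>\kappa}\frac{\mu^{2j}}{j!}\le8z_0^{\kappa+1}\le\frac1{s^2}.$$
Here the terms of degree at most $\kappa$ in the exponential series cancel, and we used $j!\ge(j/e)^j$. Consequently
$${\rm TV}(\psi_+^{\otimes q},\psi_-^{\otimes q})\le1/2.\tag{S.8}$$

*Step 2: the design.* Let $n'=\lfloor n/r\rfloor$. The condition on $n$ ensures $n'\ge(s+1)d$. From the discrete cosine basis, take $n'\times d$ matrices $U_1,\dots,U_{s+1}$ whose columns together are orthonormal and whose entries are at most $\sqrt{2/n'}$ in absolute value.

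For $a\le q$ and $i\le m$, define
$$V_{a,i}=U_a\otimes c_i,\qquad E=U_s\otimes c_1,\qquad F=U_{s+1}\otimes c_1,$$
padded with zero rows to have $n$ rows. These matrices have orthonormal columns and entries at most $2/\sqrt n$ in absolute value. We have $V_{a,i}^\top V_{a,l}=(c_i^\top c_l)I_d$, and all other cross products vanish.

Label $qm+2$ of the groups by $(a,i)$, $+$ and $-$, and set
$$\sqrt2A_{a,i}=V_{a,i}+\rho\epsilon_is^{-1/2}F,\qquad\sqrt2A_\pm=E\mp s^{-1/2}F.\tag{S.9}$$
The remaining blocks are zero. Then $|x_{ij}|\le3$ and $\|A_k\|_{\rm op}\le1$.

Consider a support $S=\{+\}\cup\{(a,i_a):a\le q\}$. For any $v$, put $z=\sqrt2Av$. Then
$$v_{a,i_a}=V_{a,i_a}^\top z-\sum_{i\ne i_a}(c_{i_a}^\top c_i)v_{a,i},\qquad2v_+=E^\top z-\sqrt s\,F^\top z+\rho\sum_{a,i}\epsilon_iv_{a,i}.$$
The ranges of $V_{1,i_1},\dots,V_{q,i_q},E,F$ are orthogonal, so
$$\sum_{k\in S}\|v_k\|\le\Big(q+\frac{1+s}4\Big)^{1/2}\|z\|+\frac{3\rho}2\sum_k\|v_k\|.$$
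On the cone, the last term is at most half the left side. Hence $\sum_{k\in S}\|v_k\|\le\sqrt{10s}\,\|Av\|$, that is, $\phi^2(S)\ge1/10$.

If $v$ is supported on $S$, then $\|z\|^2=\|v\|^2+\|F^\top z\|^2$ and $\|F^\top z\|\le\|v\|$. Thus
$$\tfrac12I\preceq A_S^\top A_S\preceq I.\tag{S.10}$$
The same arguments apply with $-$ in place of $+$. Let $\mathcal B$ consist of all vectors that have one of these supports and satisfy $\|X\beta^0\|_\infty\le\sigma_0$.

*Step 3: the terms involving $\log K$.* Let $u$ be the first unit vector of $\mathbb R^d$. For each sign $\pm$, define a prior by drawing $i_1,\dots,i_q$ independently from $\pi^\pm$ and setting
$$\beta^0_{a,i_a}=\sqrt2\sigma_n\mu u,\qquad\beta^0_\pm=\sqrt2\sigma_n\mu\rho qu,$$
with all other groups zero. Then $\|X\beta^0\|_\infty\le6\sqrt2s\sigma_n\mu\le\sigma_0$, so both priors are supported on $\mathcal B$.

The components along $F$ cancel. Under either prior,
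$$A\beta^0/\sigma_n=\mu\sum_{a\le q}V_{a,i_a}u+\mu\rho qEu.$$
The two marginal laws of $Y$ therefore have the total variation distance in (S.8). On the other hand, the difference $v$ between a point of one prior and a point of the other satisfies
$$\|v\|^2\ge4\rho^2q^2\sigma_n^2\mu^2,\qquad\|v\|_G^2\ge d\|v\|^2,\qquad\|Av\|^2\ge2(1-\rho)q\sigma_n^2\mu^2.$$

Fix one of the three losses. Assign a draw from $\Pi(\cdot\mid Y)$ to the prior whose support is nearer in that loss. This is a randomized test, so its two error probabilities sum to at least $1/2$. For some $\beta^0\in\mathcal B$, the distance from the draw to $\beta^0$ is then at least half the separation, with probability at least $1/4$. This gives the terms $s^2\log K$, $s^2d\log K$ and $s\log K$.

*Step 4: the remaining terms.* Fix a support $S$ from Step 2, and give its coefficients the prior $\mathcal N(0,\sigma_n^2I_{sd})$. By (S.10), their Gaussian posterior has covariance at least $\sigma_n^2I/2$.

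Anderson's (1955) inequality states that shifting a centred Gaussian vector cannot increase the probability of a symmetric convex set. Hence, for every seminorm $N$ and every randomized estimator $\beta^*$,
$$\mathbb P\{N(\beta^*-\beta^0)\le t\}\le\mathbb P\{N(\sigma_nZ/\sqrt2)\le t\},$$
where $Z$ is standard Gaussian on the coordinates of $S$.

Markov's inequality, applied to the number of coordinates with $|Z_i|<0.1$, gives $\|Z\|_1\ge sd/20$ with probability at least $3/4$. On this event,
$$\|Z\|_G^2\ge s^2d^2/400,\qquad\|Z\|^2\ge sd/400,\qquad\|AZ\|^2\ge sd/800.$$
The prior probability that $\beta^0\notin\mathcal B$ is at most $2n\exp\{-n/(18sd)\}\le1/4$. This gives the terms $s^2d^2$, $sd$ and $sd$ with probability at least $1/2$. Taking the larger of the bounds from Steps 3 and 4 completes the proof. ∎

*Remark.* The set $\mathcal B$ is bounded, and compatibility constants are continuous in $X$. A sufficiently small perturbation and rescaling therefore give a design of full rank with the same properties, up to slight changes in the constants.

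#### Proof of Theorem 4

Use the design (S.9) with $m=r=1$ and $c_1=\epsilon_1=1$, and write $a$ for the label $(a,1)$. Put $\nu=\lambda_n\sqrt d/2$ and $t=\rho q\nu/2$. Take $\beta_a^0=\nu u$ for $a\le q$ and $\beta_+^0=tu$, with all other groups zero.

Step 2 of the preceding proof shows that this pair is regular. Also $\|X\beta^0\|_\infty\le6s\nu=O(1)$, and
$$\sqrt2f=\nu\sum_aV_au+tEu+ts^{-1/2}Fu.$$
Apply (S.2) with $x=2\log K$. If $C$ is large, then with probability tending to one all the norms $\|V_a^\top\eta\|$ and $\|F^\top\eta\|$ are at most $\rho\nu/8$. Work on this event.

Minimize the group LASSO criterion over the groups $+$ and $-$ only, and let $z$ be the residual. The KKT conditions give $\|A_\pm^\top z\|\le\nu$, so $s^{-1/2}\|F^\top z\|\le\sqrt2\nu$. Since $V_a^\top z=V_a^\top y$ and $\rho\le1/6$,
$$\|A_a^\top z\|\le\nu/2+\rho\nu/8+\rho\nu<\nu.$$
The restricted minimizer is thus a global minimizer. It is the only one, because the nonzero columns of $A$ are linearly independent.

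Exchanging $\beta_+^*$ and $\beta_-^*$ preserves the penalty and only reverses the sign of the fitted component along $F$. Optimality therefore forces
$$(F^\top y)^\top(\beta_+^*-\beta_-^*)\le0.$$
Now $F^\top y=tu/\sqrt{2s}+F^\top\eta$ and $t/\sqrt{2s}\ge\rho\nu/4$. So the unit vector $\bar u$ along $F^\top y$ satisfies $\bar u^\top u\ge\sqrt3/2$. It follows that
$$\sqrt2\,\|\beta^*-\beta^0\|\ge\bar u^\top(tu-\beta_+^*+\beta_-^*)\ge\sqrt3\,t/2.$$
Since $t^2\ge\rho^2s^2d\lambda_n^2/64$, the theorem follows. ∎

### Proofs of the Lemmas

**Lemma 5.** *Let $y_j\sim\mathcal N(f,\tau^2I)$, and let $Q$ be a fixed matrix with $0\preceq Q\preceq I$ and $\operatorname{tr}Q\le q$. Then*
$$\mathbb P\big(|\hat g_j(Q)-g(Q)|>w\sqrt q\big)\le4\exp(-\ell q/p_{\min}).$$

*Proof.* Write $y_j=f+\tau Z$, put $x=\ell q/p_{\min}$, and abbreviate the two quantities to $\hat g$ and $g$. Lemma 1 of Laurent and Massart (2000) gives
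$$|Z^\top QZ-\operatorname{tr}Q|\le2\|Q\|_F\sqrt x+2\|Q\|_{\rm op}x$$
outside an event of probability $2e^{-x}$. Also $|f^\top QZ|\le\sqrt{2x}\,g$ outside an event of probability $2e^{-x}$.

Since $\|Q\|_F^2\le q$, we get $|\hat g^2-g^2|\le t_1g+t_2^2$, where $t_1=2\tau\sqrt{2x}$ and $t_2^2=2\tau^2(\sqrt{qx}+x)$. Because $\hat g+g\ge\max(g,|\hat g-g|)$, this implies
$$|\hat g-g|\le t_1+t_2\le5\tau(\sqrt{qx}+x)^{1/2}=w\sqrt q.\qquad∎$$

#### Proof of Lemma 1

(a) Let $v$ have independent random signs on the coordinates of $S$ and zeros elsewhere. Then $v$ lies in the cone, $\|v\|_G=p_S$ and $\mathbb E\|Av\|^2\le p_S$. Thus $p_S^2\le\Delta(S)p_S$.

(b) One of the two sets, say $S$, satisfies $\|v_S\|_G\ge\|v\|_G/2$. Since $L\ge1$, the vector $v$ lies in the cone of $S$. So $\|v\|_G^2\le4\|v_S\|_G^2\le4\Delta(S)\|Av\|^2$.

(c) For every sign vector $\epsilon\in\{\pm1\}^p$ and every $z$, we have $\epsilon^\top Wz\le\|Wz\|_G\le t\|z\|$. Hence $\|W^\top\epsilon\|^2\le t^2$, and averaging over $\epsilon$ gives $\|W\|_F^2\le t^2$. The operator norm bound follows from $\sqrt{p_{\min}}\|Wz\|\le\|Wz\|_G$. ∎

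#### Proof of Lemma 2

We have $Av=-R_\gamma f$ and $\sqrt{p_k}\|b_k\|=p_k\gamma_kh_k$. By (2.1), $f^\top R_\gamma f=\|Av\|^2+\sum_kp_k\gamma_kh_k^2$. Therefore
$$\Phi=\|Av\|^2+2\lambda(\|b\|_G-\|\beta^0\|_G)+D+2\lambda^2\Delta_0.\tag{S.11}$$
By the triangle inequality and (S.5),
$$\|b\|_G-\|\beta^0\|_G\ge\tfrac23\|v_{S^c}\|_G-\sqrt{\Delta_0}\,\|Av\|.$$
Combining this with $2\lambda\sqrt{\Delta_0}\|Av\|\le\frac12\|Av\|^2+2\lambda^2\Delta_0$ gives the first inequality. The second follows from $\|v_{S^c}\|_G=\sum_{k\notin S}p_k\gamma_kh_k$ and $\frac43\lambda h+(h-\lambda)^2\ge\frac89\lambda^2$.

Now suppose $\max_kh_k\le2\lambda$. The identity $\|Av\|^2=-\sum_k(A_k^\top R_\gamma f)^\top v_k$ and (S.5) give
$$\|Av\|^2+\sum_{k\notin S}p_k\gamma_kh_k^2\le2\lambda\|v_S\|_G\le\tfrac12\|Av\|^2+2\lambda^2\Delta_0+\tfrac23\lambda\|v_{S^c}\|_G.$$
The quadratic $h^2-\frac56\lambda h+2(h-\lambda)^2$ has negative discriminant, so $h^2\ge\frac56\lambda h-2(h-\lambda)^2$. Substituting this yields
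$$\tfrac12\|Av\|^2+\tfrac16\lambda\|v_{S^c}\|_G\le2D+2\lambda^2\Delta_0.$$
Finally, (S.11), (S.5) and the bound $\|b\|_G-\|\beta^0\|_G\le\|v\|_G$ give
$$\Phi\le2\|Av\|^2+\tfrac83\lambda\|v_{S^c}\|_G+D+3\lambda^2\Delta_0\le33D+35\lambda^2\Delta_0.\qquad∎$$

#### Proof of Lemma 3

An increment of $\gamma_k$ lowers $R_\gamma$ by
$$R_\gamma-R_{\gamma+e_k}=R_\gamma A_k(I+A_k^\top R_\gamma A_k)^{-1}A_k^\top R_\gamma,\tag{S.12}$$
a positive semidefinite matrix of rank at most $p_k$. A step of level $j$ lowers the nonnegative number $y_j^\top R_\gamma y_j$ by more than $\lambda^2$, and no increment raises it. So the pass always terminates.

For a set $\mathcal I$ of increments along a path, let $Q_{\mathcal I}$ be the sum of their matrices (S.12). Let $p(\mathcal I)$ be the sum of their group sizes, counted with repetitions. By telescoping, $0\preceq Q_{\mathcal I}\preceq I$. The rank bound then gives $\operatorname{tr}Q_{\mathcal I}\le p(\mathcal I)$.

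*A uniform event.* Fix $j\le J$ and condition on $y_1,\dots,y_{j-1}$. Associate a path with each word $(k_1,\dots,k_N)\in\{1,\dots,K\}^N$ as follows. Perform steps of level below $j$ until none is available, and then increment $\gamma_{k_1}$. Again exhaust the levels below $j$, increment $\gamma_{k_2}$, and so on. This path does not depend on $y_j$.

Let $\mathcal I$ contain at least half of the $N$ increments prescribed by the word, and no other increments. Then $p(\mathcal I)\ge Np_{\min}/2$. By Lemma 5, the inequality
$$|\hat g_j(Q_{\mathcal I})-g(Q_{\mathcal I})|\le w\sqrt{p(\mathcal I)}\tag{S.13}$$
fails with probability at most $4e^{-\ell N/2}=4(2Kn)^{-N}$.

There are at most $(2K)^N$ choices of word and subset. Summing over $N\ge1$ and $j\le J$ shows that (S.13) holds for all of them with probability at least $1-8J/n$. Work on this event.

*The actual path.* Suppose that, at the end of the pass, some $k$ satisfies
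$$g(R_\gamma-R_{\gamma+e_k})>(\lambda+2Jw)\sqrt{p_k}.\tag{S.14}$$
In that case append one increment of this $\gamma_k$, for the analysis only, and give it level $J+1$.

Whether or not such a step was appended, let $\mathcal I_j$ be the set of steps of level at least $j$. Lower levels always take precedence, so the word formed by the steps in $\mathcal I_j$ reproduces these steps and their matrices. Hence (S.13) applies to every subset of $\mathcal I_j$ containing at least half of its elements.

We show by downward induction on $j$ that
$$g(Q_{\mathcal I_j})>\{\lambda+2(j-1)w\}\sqrt{p(\mathcal I_j)}\quad\text{if }\mathcal I_j\ne\emptyset,\tag{S.15}$$
and that $|\mathcal I_j|\ge2|\mathcal I_{j+1}|$ for $j\le J$. For $j=J+1$, (S.15) is (S.14).

Let $j\le J$ and put $t_j=\lambda+(2j-1)w$. At each step in $\mathcal I_{j+1}$, the threshold of level $j$ was not exceeded. Summing the quadratic statistics over these steps gives
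$$\hat g_j(Q_{\mathcal I_{j+1}})\le t_j\sqrt{p(\mathcal I_{j+1})}.$$
If $\mathcal I_{j+1}$ is nonempty, the induction hypothesis gives $g(Q_{\mathcal I_{j+1}})>(t_j+w)\sqrt{p(\mathcal I_{j+1})}$. Then (S.13) fails for $\mathcal I_{j+1}$, so this set contains less than half of $\mathcal I_j$. In all cases $|\mathcal I_j|\ge2|\mathcal I_{j+1}|$.

If $\mathcal I_j$ is nonempty, (S.13) therefore applies to $\mathcal I=\mathcal I_j\setminus\mathcal I_{j+1}$. Each step in $\mathcal I$ exceeded the threshold of level $j$, so $g(Q_{\mathcal I})>(t_j-w)\sqrt{p(\mathcal I)}$. Since $g^2$ is additive in $Q$, adding the bound for $\mathcal I_{j+1}$ proves (S.15).

*Conclusion.* Taking $j=1$ in (S.15) gives
$$M\ge f^\top Q_{\mathcal I_1}f\ge\lambda^2p(\mathcal I_1)\ge|\mathcal I_1|\,\sigma_0^2/n.\tag{S.16}$$
This bounds the number of steps. An appended step would force $|\mathcal I_1|\ge2^J\ge n^2$, contradicting (S.16). So no $k$ satisfies (S.14).

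By (S.12) and $\|A_k\|_{\rm op}\le1$, we have $g^2(R_\gamma-R_{\gamma+e_k})\ge p_kh_k^2/2$. Since $2Jw\le0.4\lambda$, it follows that $h_k\le1.4\sqrt2\,\lambda\le2\lambda$.

Finally, the pass changes $\Phi$ by $\lambda^2p(\mathcal I_1)-f^\top Q_{\mathcal I_1}f$, which is nonpositive by (S.16). ∎

#### Proof of Lemma 4

We have $A_kA_k^\top\preceq I$ and $\gamma_kA_kA_k^\top\preceq R_\gamma^{-1}-I$. Hence
$$(1+\gamma_k)R_\gamma A_kA_k^\top R_\gamma\preceq R_\gamma\preceq I,$$
and the matrix on the left has rank at most $p_k$. Apply Lemma 5 to it with $q=p_k$. With probability at least $1-4Ke^{-\ell}\ge1-1/n$, we get $(1+\gamma_k)(\hat h_k-h_k)^2\le w^2$ for all $k$. Since $w\le\lambda/25$, Lemmas 1(a) and 2 give
$$\sum_kp_k\gamma_k(\hat h_k-h_k)^2\le w^2(p_0+\Gamma)\le\frac1{625}\Big(\lambda^2\Delta_0+\frac98\Phi\Big).\tag{S.17}$$

Let $t_k=(1+\hat h_k/\lambda)/2\ge1/2$, and let $\Phi'$ be the potential at the weights $t_k\gamma_k$. Inserting $u=b$ in (2.1) gives
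$$\Phi'-\Phi\le\sum_kp_k\gamma_k\Big\{\frac{(h_k-\lambda t_k)^2}{t_k}-(h_k-\lambda)^2\Big\}.$$
Moreover,
$$\frac{(h_k-\lambda t_k)^2}{t_k}\le\frac12\{(h_k-\lambda)+(h_k-\hat h_k)\}^2\le\frac34(h_k-\lambda)^2+\frac32(h_k-\hat h_k)^2.$$
Lemma 2 gives $D\ge\Phi/35-\lambda^2\Delta_0$. Combining these bounds with (S.17),
$$\Phi'\le\Big(1-\frac1{140}+\frac{27}{10000}\Big)\Phi+\Big(\frac14+\frac3{1250}\Big)\lambda^2\Delta_0\le\Big(1-\frac1{280}\Big)\Phi+\lambda^2\Delta_0.\qquad∎$$
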